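# A SHORT CONVERGENCE PROOF FOR THE INEXACT QUANTIZED QUASI-SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Hu stated two convergence theorems for a quantized approximate quasi-subgradient method with constant stepsize, under a Hölder condition and bounded noise and errors. One concerns compact constraint sets, and the other concerns generalized weak sharp minima with low noise. Their proofs use the bound $\sqrt n\Delta$ on the error of rounding to the feasible points of the lattice $\Delta\mathbb Z^n$. We show by an example that this bound can fail, and both theorems with it. Taking the bound as a hypothesis, we derive both theorems, with smaller constants, from one elementary lemma. The idea is that the squared distance to the solution set is a nonnegative integer multiple of $\Delta^2$, so it cannot decrease forever.

**Keywords.** Subgradient method; Quasi-convex optimization; Quantization; Noise; Weak sharp minima.

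**2020 Mathematics Subject Classification.** 90C26, 49J52, 65K05.

## 1. INTRODUCTION

Projected subgradient methods are a basic tool of nonsmooth convex optimization [8]. With normals to sublevel sets in place of subgradients, they also apply to quasi-convex objectives [4]. Nedić and Bertsekas [5] analyzed deterministic noise in the convex case, for compact constraint sets and for sharp minima. Hu, Yang and Sim [2] developed the quasi-convex counterpart and introduced generalized weak sharp minima. Convergence rates were obtained in [1].

When iterates must be stored or transmitted with finite precision, as in distributed optimization [7], one is led to the problem

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X\cap\Lambda,\end{array}\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, $X$ is closed and convex, and $\Lambda:=\Delta\mathbb Z^n$ with $\Delta>0$. Its optimal value is written $f_*$. Its solution set $X^*$ is taken to be nonempty and compact throughout.

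Yu and Hu [9] proposed the quantized approximate quasi-subgradient method (QAQSGM) for (1.1). Under a Hölder condition and bounded noise and errors, they estimated $\liminf_k f(x_k)-f_*$ for compact $X$ [9, Theorem 3.1], and for generalized weak sharp minima with low noise [9, Theorem 3.2]. The second result is the harder one. Its proof, the only earlier one we know, follows [2] and rests on six lemmas. It introduces perturbed tolerances $y_\theta^*$, uses their continuity at $\theta=0$, bounds the whole sequence by induction, and reaches a contradiction through a Taylor estimate.

We avoid these four steps by examining only the iterations at which $\operatorname{dist}(x_k,X^*)$ fails to decrease. The lattice forces infinitely many such iterations, and a direct computation bounds $f(x_k)$ at each of them. No result from [9] is used.

One correction to the statements is necessary. Both proofs in [9] use that every point of $X$ lies within $\sqrt n\Delta$ of $X\cap\Lambda$. This is asserted in [9, Lemma 3.3], but it does not hold for all convex sets, and **both theorems are false as printed** (Example 3.1). We therefore work with an arbitrary bound $\rho$ on the rounding errors along the run. The choice $\rho=\sqrt n\Delta$ gives the full conclusions of both theorems whenever the rounding bound used in [9] is valid.

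The individual ingredients are known. That a subgradient step approaches $X^*$ when the objective gap is large is classical [8], and it is used in the boundedness arguments of [1, Theorem 3.3] and [9, Lemma 3.7]. Testing $f$ at a point $x^*+sg_k$ is the device behind Kiwiel's [4, Lemma 6] and Nesterov's [6, Lemma 1]. Discrete potentials are also standard, for instance in quantized consensus [3]. Our contribution is to combine these ingredients so that the perturbation and induction arguments become unnecessary.

Section 2 fixes the notation. Section 3 recalls the method, proves the lemma and the two theorems, and closes with the counterexample.

## 2. NOTATIONS AND PRELIMINARY RESULTS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb S$ for the unit sphere. For a nonempty closed set $Z$, let $\operatorname{dist}(x,Z)$ be the distance from $x$ to $Z$, and let $\mathbb P_Z(x)$ be a nearest point of $Z$, with ties broken arbitrarily. Since $X$ is closed and convex, we have the standard inequality

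$$
\|\mathbb P_X(x)-z\|\le\|x-z\|\quad\text{for all }x\in\mathbb R^n,\ z\in X.\tag{2.1}
$$

**Definition 2.1** ([2, 4]). *For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of $f$ at $x$ is*

$$
\partial^*_\varepsilon f(x):=\{g\in\mathbb R^n:\langle g,z-x\rangle\le0\text{ whenever }f(z)<f(x)-\varepsilon\}.
$$

We use the definition in contrapositive form: for $g\in\partial^*_\varepsilon f(x)$,

$$
\langle g,z-x\rangle>0\quad\Longrightarrow\quad f(x)\le f(z)+\varepsilon.\tag{2.2}
$$

## 3. QUANTIZED APPROXIMATE QUASI-SUBGRADIENT METHOD

The method of [9] takes a noisy step, projects onto $X$, and rounds to a feasible lattice point.

**QAQSGM.** Given $x_0\in X$, a stepsize $v>0$, errors $\varepsilon_k\ge0$ and noise vectors $r_k\in\mathbb R^n$, choose $g_k\in\partial^*_{\varepsilon_k}f(x_k)\cap\mathbb S$ and set

$$
z_k:=\mathbb P_X\big(x_k-v(g_k+r_k)\big),\qquad x_{k+1}:=\mathbb P_{X\cap\Lambda}(z_k).\tag{3.1}
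$$

Three assumptions are common to both theorems. The first two are Assumptions 2 and 3 of [9]. The third is the rounding bound, which [9] uses with $\rho=\sqrt n\Delta$.

**Assumption 1.** *There are $L,p>0$ such that $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.*

**Assumption 2.** *There are $R,\varepsilon\ge0$ such that $\|r_k\|\le R$ for all $k$ and $\limsup_{k\to\infty}\varepsilon_k=\varepsilon$.*

**Assumption 3.** *The scalar $\rho\ge0$ satisfies $\|x_{k+1}-z_k\|\le\rho$ for all $k$.*

We abbreviate

$$
d_k:=\operatorname{dist}(x_k,X^*),\qquad a:=R+\frac\rho v,\qquad b:=\frac{(\rho+v(1+R))^2}{2v}=\frac v2(1+a)^2.
$$

The constant $b\ge v/2$ is needed only for comparison with [9].

**Lemma 3.1.** *Under Assumptions 1–3, the iterates of the QAQSGM satisfy*

$$
f(x_k)-f_*\le L\Big(ad_k+\frac v2\Big)^p+\varepsilon_k\tag{3.2}
$$

*for every $k$ in the set $N:=\{k\ge1:d_{k+1}\ge d_k\}$, and $N$ is infinite.*

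*Proof.* For $k\ge1$, both $x_k$ and $X^*$ lie in $\Lambda$, so $d_k^2/\Delta^2$ is a nonnegative integer. A sequence of nonnegative integers cannot be strictly decreasing from some index on. Hence $N$ is infinite.

Fix $k\in N$, and put $x^*:=\mathbb P_{X^*}(x_k)$ and $u:=\|x_k-vg_k-x^*\|$. By (2.1) and Assumptions 2 and 3,

$$
d_k\le d_{k+1}\le\|z_k-x^*\|+\rho\le u+vR+\rho=u+va.
$$

Expanding $u^2$ and using $(d_k-u)^2\ge0$, we get

$$
2v\langle g_k,x_k-x^*\rangle=d_k^2-u^2+v^2\le2d_k(d_k-u)+v^2\le2v\Big(ad_k+\frac v2\Big).
$$

Thus $\langle g_k,x^*+sg_k-x_k\rangle>0$ for every $s>ad_k+v/2$. Now (2.2) and Assumption 1 give

$$
f(x_k)\le f(x^*+sg_k)+\varepsilon_k\le f_*+Ls^p+\varepsilon_k.
$$

Letting $s$ decrease to $ad_k+v/2$ yields (3.2). ∎

### 3.1. Convergence Analysis for a Compact $X$.

**Assumption 4.** *$X$ is compact, and $d$ is a scalar with $\|x_k-x\|\le d$ for all $x\in X$ and $k\ge0$.*

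**Theorem 3.1.** *Under Assumptions 1–4, the iterates of the QAQSGM satisfy*

$$
\liminf_{k\to\infty}f(x_k)\le f_*+L\Big(ad+\frac v2\Big)^p+\varepsilon.\tag{3.3}
$$

*Proof.* Use $d_k\le d$ in (3.2) and let $k\to\infty$ in $N$. ∎

For $\rho=\sqrt n\Delta$, the estimate of [9, Theorem 3.1] is (3.3) with $v/2$ replaced by the larger number $b$.

### 3.2. Convergence Analysis for $f$ with Generalized Weak Sharp Minima.

Here $X$ may be unbounded. For $\rho=\sqrt n\Delta$, the next two conditions are Assumptions 4 and 5 of [9].

**Assumption 5.** *There are $\eta>0$, $q\ge p$ and $g:\mathbb R_+\to[p,q]$, with $\sup g=q$ and $\lim_{t\to\infty}g(t)=p$, such that*

$$
f(x)-f_*\ge\eta\operatorname{dist}^{h(x)}(x,X^*)\quad\text{for all }x\in X,\qquad\text{where }h(x):=g(\operatorname{dist}(x,X^*)).\tag{3.4}
$$

**Assumption 6.** *The noise level is low: $a<(\eta/L)^{1/p}$.*

Of the conditions on $g$, we will use only $g\ge p$. For $c\ge v/2$, define the tolerance $y^*(c):=\sup Y(c)$, where

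$$
Y(c):=\Big\{y\ge0:\ y\le L\Big(a\Big(\frac y\eta\Big)^{1/h(x)}+c\Big)^p+\varepsilon\ \text{ for some }x\in X\Big\}.
$$

For $\rho=\sqrt n\Delta$, the number $y^*(b)$ is exactly the tolerance $y_0^*$ defined in [9, (3.10)–(3.11)]. The conclusion of [9, Theorem 3.2] is therefore the case $c=b$ below. Since $Y(c)$ grows with $c$, the case $c=v/2$ is at least as strong.

**Theorem 3.2.** *Suppose that Assumptions 1–3, 5 and 6 hold, and let $c\ge v/2$. Then $y^*(c)$ is finite, and the QAQSGM visits some point $\bar x$ with $f(\bar x)\le f_*+y^*(c)$ infinitely often. In particular,*

$$
\liminf_{k\to\infty}f(x_k)\le f_*+y^*(c).
$$

*Proof.* Put $E:=\sup_k\varepsilon_k$, so that $\varepsilon\le E<\infty$. Since $La^p<\eta$, there is $T\ge1$ such that

$$
\eta t^p>L(at+c)^p+E\quad\text{for all }t\ge T.\tag{3.5}
$$

If $y=\eta t^p$ with $t\ge T$, then $(y/\eta)^{1/h(x)}\le t$ for all $x\in X$, so $y\notin Y(c)$ by (3.5). Hence $y^*(c)\le\eta T^p$.

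If $d_k\ge T$, then $f(x_k)-f_*\ge\eta d_k^p$ by (3.4), and (3.5) shows that (3.2) fails. Thus $d_k<T$ for all $k\in N$. As $X^*$ is compact, $\{x_k:k\in N\}$ is a bounded subset of $\Lambda$, and so it is finite. Therefore some point $\bar x$ equals $x_k$ for infinitely many $k\in N$.

Put $y:=f(\bar x)-f_*\ge0$. Letting $k\to\infty$ along these indices in (3.2), and then applying (3.4) at $\bar x$, we obtain

$$
y\le L\big(a\operatorname{dist}(\bar x,X^*)+c\big)^p+\varepsilon\le L\Big(a\Big(\frac y\eta\Big)^{1/h(\bar x)}+c\Big)^p+\varepsilon.
$$

So $y\in Y(c)$, and hence $y\le y^*(c)$. ∎

In the linear case the tolerance has a closed form.

**Corollary 3.1.** *If Assumptions 1–3, 5 and 6 hold with $g\equiv p=1$, then the iterates of the QAQSGM satisfy*

$$
\liminf_{k\to\infty}f(x_k)\le f_*+\eta\,\frac{Lv/2+\varepsilon}{\eta-La}.
$$

*Proof.* The inequality defining $Y(v/2)$ reads $(1-La/\eta)y\le Lv/2+\varepsilon$. Apply Theorem 3.2. ∎

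For $\rho=\sqrt n\Delta$, the estimate of [9, Corollary 3.1] is this one with $b$ in place of $v/2$.

It remains to discuss the rounding bound.

**Remark 3.1.** Under Assumption 2, Assumption 3 always holds with some finite $\rho$. Indeed, for $k\ge1$ we have $x_k\in X\cap\Lambda$, so $\|x_{k+1}-z_k\|\le\|x_k-z_k\|\le v(1+R)$.

The value $\rho=\sqrt n\Delta$ is admissible if there is $w\in X\cap\Lambda$ such that, for each $z\in X$, the coordinate box with opposite corners $w$ and $z$ lies in $X$. To see this, round each $z_i$ toward $w_i$ to a multiple of $\Delta$. The resulting point lies in $X\cap\Lambda$, and each coordinate has moved by less than $\Delta$. This covers $\mathbb R^n$, products of closed intervals that meet $\Lambda$, and balls centered at lattice points.

For general $X$, the conclusions with $\rho=\sqrt n\Delta$ do not follow from the other assumptions.

**Example 3.1.** Let $n=2$, $\Delta=1$ and $f(x)=\|x\|$. Let $X$ be the triangle with vertices $(0,0)$, $(0,\frac12)$ and $w:=(10,1)$. On $X$, the second coordinate is an integer only at $0$ and $w$. Hence $X\cap\Lambda=\{0,w\}$, $X^*=\{0\}$ and $f_*=0$.

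Take $v=4$, $r_k=0$, any errors $\varepsilon_k\to0$, and $x_0=w$. The constants used in [9] are then

$$
a=\frac{\sqrt2}4<0.36,\qquad b=\frac94+\sqrt2<3.7.
$$

All five assumptions of [9] hold, with $L=\eta=p=q=1$, $g\equiv1$, $R=\varepsilon=0$ and $d=\operatorname{diam}X=\sqrt{101}$. Theorems 3.1 and 3.2 of [9] therefore assert, respectively,

$$
\liminf_{k\to\infty}f(x_k)\le ad+b<8\qquad\text{and}\qquad\liminf_{k\to\infty}f(x_k)\le\frac b{1-a}<6.
$$

However, at $x_k=w$ we may take $g_k=w/\|w\|$. Then $z_k=w-4g_k$ lies at distance $4$ from $w$ and at distance $\sqrt{101}-4>6$ from $0$, so $x_{k+1}=w$. Thus $f(x_k)=\sqrt{101}>10$ for all $k$, and both assertions fail. The rounding error here is $4$, which exceeds $\sqrt n\Delta=\sqrt2$.

**Remark 3.2.** The discreteness of $\Lambda$ enters twice. In Lemma 3.1 it removes the need to establish a uniform decrease of $d_k^2$, which is the purpose of the Taylor estimate in [9]. In Theorem 3.2 it supplies a recurring point, so that $\varepsilon_k$ can be replaced by $\varepsilon$ without any continuity property of the tolerance. The proof is thus specific to $\Delta>0$ and does not cover the unquantized method of [2].
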